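# Noise Injection Is an Optimal Way to Diversify Resampled Flow Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling methods for flow matching add noise to the flow so that copies of a particle separate. We determine how much separation this produces, and show that no equally reliable procedure produces substantially more. The results hold for every compactly supported data distribution and every feature, with constants independent of the dimension. Any sampler that is as stable under velocity error as the flow with noise strength $\alpha(t)=c/t$ has at most $c$ times the diversity of Bayes posterior sampling, and this constant is sharp. Its diversity is also at most twice an explicit spectral quantity. Conversely, the stochastic flow attains a fixed fraction of that quantity, evaluated at a slightly later time. The delay cannot be removed: we construct distributions on which more noise gives *less* diversity. For Training-Free Targeted Flow, the analysis gives a rule for choosing the noise strength from the log-loss of the look-ahead.

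## 1. Introduction

A flow matching model (Lipman et al., 2023; Liu et al., 2023) generates data by solving an ODE. Sequential Monte Carlo (SMC) can steer such a model by copying promising partial samples, but under an ODE the copies never separate. The Training-Free Targeted Flow (TFTF) of Qu and Liu (2026) therefore uses an SDE with the same marginals and an adjustable noise strength $\alpha(t)$. Its authors try $\alpha(t)=c/t$ for $c\in\{1,2,4,8\}$, where $c=1$ is the usual reverse SDE. They observe that diversity tends to improve with $c$, and that too much noise degrades the sampler.

This raises two questions. First, which features of a sample does a given amount of noise refresh? Bounds based on a global mixing rate cannot answer this, because in conditional sampling some features, such as the class, are meant to stay fixed. Second, is the conflict between diversity and reliability a defect of Brownian noise? One might hope to avoid it with momentum, preconditioning, nonlocal jumps or interaction between particles.

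In this paper, we answer both questions with one quantity, the *refreshable variance* $\mathcal V_t(s;\phi)$ of a feature $\phi$. Up to constants, it is the variance of $\phi$ produced by $s$ rounds of noising to time $t$ and denoising. For every $c\ge1$ we prove that

$$
\begin{aligned}
\text{diversity of any sampler as stable as the flow with }\alpha=c/t\;&\le\;2\,\mathcal V_t(c;\phi),\\
\text{diversity of that flow}\;&\ge\;\frac{\mathcal V_{t'}(c;\phi)}{2+5/(2\Delta)}.
\end{aligned}
$$

Here $t$ is the branching time, and $t'$ is any later time, at which the signal-to-noise amplitude has grown by the factor $e^{\Delta}$.

The first bound places no restriction on the form or the cost of the sampler. A version of it needs only a guarantee on the output law, and another covers interacting particles. The second bound needs no log-concavity, isoperimetry or mixture structure, and no smoothness of the feature. Together they show that, up to constants and a short delay, a single noise schedule is optimal for all data distributions and all features at once.

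## 2. Background

### 2.1 Flow Matching and Stochastic Flows

All data laws below are compactly supported on $\mathbb R^d$. They may be discrete or singular. Given a law $p$, let

$$\tilde X(t)=t\tilde X(1)+(1-t)\tilde X(0),$$

where $\tilde X(1)\sim p$ and $\tilde X(0)\sim\mathcal N(0,I)$ are independent. Write $p_t$ for the law of $\tilde X(t)$, and $v_p(x,t)=\mathbb E[\tilde X(1)-\tilde X(0)\mid\tilde X(t)=x]$ for the velocity field. The *stochastic flow*

$$
dX=\{v_p(X,t)+\alpha(t)[t\,v_p(X,t)-X]\}\,dt+\sqrt{2(1-t)\alpha(t)}\,dB \tag{1}
$$

preserves the marginals $p_t$ (Qu and Liu, 2026). Set

$$\lambda=t\,\alpha(t),\qquad \tau(t)=\log\frac{t}{1-t}.$$

We assume that the *noise ratio* $\lambda\ge0$ is bounded and piecewise continuous. The ODE has $\lambda=0$. The reverse SDE has $\lambda=1$, and it samples the Bayes posterior of $\tilde X(1)$ given its starting point (Anderson, 1982).

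If the true law is $q$ but the model is $v_p$, we measure the velocity error after time $t$ by

$$
\mathcal E_t(q,p)=\int_t^1\frac{s}{1-s}\,\mathbb E_{q_s}|v_q(\cdot,s)-v_p(\cdot,s)|^2\,ds .
$$

When $\mathrm{KL}(q\|p)<\infty$, the mismatched estimation identity (Verdú, 2010; see Appendix A) gives

$$
\mathcal E_t(q,p)=\mathrm{KL}(q\|p)-\mathrm{KL}(q_t\|p_t). \tag{2}
$$

### 2.2 Diversity of Branched Trajectories

Fix a branching time $t\in(0,1)$. Let $M$ be a Markov kernel that completes a partial sample $x$. Its *diversity* for a real feature $\phi$ is

$$D_M(\phi)=\int \mathrm{Var}_{M(x,\cdot)}(\phi)\,p_t(dx).$$

This is half the mean squared difference between two independent completions of one particle. Vector features, including the pixels themselves, are handled by summing over coordinates.

Write $\|\cdot\|$ for the $L^2$ norm under the relevant marginal. If $p_tM=p$, then $D_M(\phi)=\|\phi\|^2-\|M\phi\|^2$, and diversity has two further meanings.

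- **Effective sample size.** Suppose that each of $n$ independent particles is completed $J$ times. The average of $\phi$ then has variance $(\mathrm{Var}_p\phi-D_M(\phi))/n+D_M(\phi)/(nJ)$.
- **Error correction.** Suppose that the particles have law $\mu$ instead of $p_t$. By Cauchy–Schwarz, the squared bias in $\phi$ is at most $\chi^2(\mu\|p_t)\,(\mathrm{Var}_p\phi-D_M(\phi))$.

### 2.3 The Denoising Operator

For $F\in L^2(p)$, define

$$
h_F(x)=\mathbb E[F(\tilde X(1))\mid\tilde X(t)=x],\qquad Q_tF(x)=\mathbb E[h_F(\tilde X(t))\mid \tilde X(1)=x].
$$

The Markov operator $Q_t$ adds noise and then denoises. It is self-adjoint with spectrum in $[0,1]$ (Liu, Wong and Kong, 1994). The Bayes error for predicting $F$ at time $t$ is

$$m_t(F)=\|F\|^2-\|h_F\|^2=\langle F,(I-Q_t)F\rangle .$$

We define the *refreshable variance* by

$$
\mathcal V_t(s;\phi)=\min_{F\in L^2(p)}\big\{\|\phi-F\|^2+s\,m_t(F)\big\}
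=\|\phi\|^2-\big\langle\phi,[I+s(I-Q_t)]^{-1}\phi\big\rangle. \tag{3}
$$

The minimizer is $F=[I+s(I-Q_t)]^{-1}\phi$. A spectral component of $\phi$ on which $I-Q_t=\mu$ contributes the fraction $s\mu/(1+s\mu)$ of its variance. Hence $\mathcal V_t$ is nondecreasing and concave in $s$, and is at most $\mathrm{Var}_p\phi$.

## 3. Optimal Diversification

### 3.1 A Limit for Every Sampler

A sampler could obtain full diversity by discarding its input, but this would also discard the conditioning that resampling has achieved. The following requirement rules this out.

**Definition.** A *sampler* assigns to each law $p$ a kernel $M_p$ with $p_tM_p=p$. For $c\ge1$, it is *$c$-stable* if, for all $p$ and $q$,

$$
\int\mathrm{KL}\big(M_q(x,\cdot)\,\|\,M_p(x,\cdot)\big)\,q_t(dx)\le\Lambda(c)\,\mathcal E_t(q,p),
\qquad \Lambda(c)=\frac{(1+c)^2}{4c}. \tag{4}
$$

Note that $1\le\Lambda(c)\le c$. By Girsanov's theorem, the flow (1) is $c$-stable whenever $1/c\le\lambda\le c$ (Appendix A).

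Condition (4) has two readings. If $q$ is the data law, it says that the sampler tolerates an imperfect velocity field. If $q$ is a conditional law $p(\cdot\mid y)$, it says that the unconditional sampler retains any condition that is nearly resolved at time $t$. The kernel $M_p$ may depend on $p$ in any way, at any computational cost.

**Theorem 1 (Proof in Appendix B.2).** *For every $c$-stable sampler, every $p$ and every $\phi\in L^2(p)$,*

$$
\frac{m_t(\phi)}{c}\le D_{M_p}(\phi)\le c\,m_t(\phi)
\qquad\text{and}\qquad
D_{M_p}(\phi)\le2\,\mathcal V_t(c;\phi).
$$

Both constants in the first statement are sharp (Section 4.1). The lower bound shows that stability also requires some randomness.

A limit of the same form holds if we ask only that the output law be accurate, which is the form most sampling guarantees take.

**Theorem 2 (Proof in Appendix B.3).** *Fix $p$ and $\varepsilon,\kappa>0$. Let $M$ be any Markov kernel such that $\mathrm{TV}(q_tM,q)\le\kappa$ whenever $\frac12\le dq/dp\le\frac32$ and $\mathcal E_t(q,p)\le\varepsilon^2$. Then every measurable $\phi:\mathbb R^d\to[0,1]$ satisfies*

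$$\sqrt{D_M(\phi)}\le\sqrt{\mathcal V_t(\varepsilon^{-2};\phi)}+4\sqrt\kappa .$$

### 3.2 The Stochastic Flow Attains the Limit

Choose $t'\in(t,1)$, and write $\tau'=\tau(t')$ and $\Delta=\tau'-\tau(t)$. We summarize a noise schedule by

$$
N=\int_{\tau(t)}^{\tau'}\lambda\,d\tau,\qquad
L=\int_{\tau'}^{\infty}(1+\lambda)\,e^{-(\tau-\tau')}\,d\tau .
$$

Thus $N$ is the total noise injected on $[t,t']$. If the flow continues after $t'$ as the ODE, then $L=1$. If it continues as the reverse SDE, then $L=2$.

**Theorem 3 (Proof in Appendix C).** *Let $M$ be the kernel of (1) from time $t$ to time $1$, and suppose that $N>0$. For every $p$, every $\phi\in L^2(p)$ and every $s\ge0$,*

$$
\text{(a)}\quad D_M(\phi)\ge\mathcal V_{t'}(N/L;\phi),
\qquad\qquad
\text{(b)}\quad D_M(\phi)\ge\frac{\mathcal V_{t'}(s;\phi)}{2+(2L+s)/(2N)} .
$$

**Optimality of the schedule $\alpha=c/t$.** Take $\lambda\equiv c\ge1$ and $s=c$. Then $N=c\Delta$ and $L\le2c$, so

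$$
\frac{\mathcal V_{t'}(c;\phi)}{2+5/(2\Delta)}\;\le\; D_M(\phi)\;\le\;2\,\mathcal V_t(c;\phi). \tag{5}
$$

Now apply Theorem 1 at time $t'$. It follows that **for every $p$ and $\phi$, the flow branched at $t$ has at least $1/(4+5/\Delta)$ times the diversity of the best $c$-stable sampler branched at $t'$.**

**Optimality at a given accuracy.** Suppose that $c=2\kappa^2/\varepsilon^2\ge1$. Take $\lambda=c$ on $[t,t']$ and $\lambda=1$ afterwards. By (4) and Pinsker's inequality, this flow meets the hypothesis of Theorem 2. By (a), its diversity is at least $\mathcal V_{t'}(\Delta\kappa^2\varepsilon^{-2};\phi)$. This matches Theorem 2 up to the delay, the factor $\Delta\kappa^2$ in the argument, and the additive error.

**A short burst of noise.** For images, Qu and Liu run the SDE briefly after the last resampling step and then return to the ODE. For a schedule of this form, (a) reads $D_M(\phi)\ge\mathcal V_{t'}(N;\phi)$.

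**Remark 1.** The best diversity of a $c$-stable sampler is always between $\mathcal V_t(c;\phi)/6$ and $2\mathcal V_t(c;\phi)$, with no delay. Repeated full denoising and renoising gives the lower bound (Appendix B.2). Theorem 3 shows that a single pass suffices, at the price of the delay.

### 3.3 Consequences for Particle Methods

**Interaction does not help.** Suppose that $n$ independent particles with law $p_t$ survive resampling, and that an algorithm turns them into $K$ outputs. Call the algorithm $c$-stable if each output, viewed as a kernel of all $n$ inputs, has law $p$ and satisfies (4) with $q_t^{\otimes n}$ in place of $q_t$. The outputs may depend on one another arbitrarily. Let $\bar\phi$ be the average of $\phi$ over the outputs, and set $\mathcal R_t(s;\phi)=\mathrm{Var}_p\phi-\mathcal V_t(s;\phi)$.

**Proposition 4 (Proof in Appendix B.4).** *For every $c$-stable algorithm, every $K$ and every $s>0$,*

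$$\sqrt{n\,\mathrm{Var}(\bar\phi)}\ge\sqrt{\mathcal R_t(s;\phi)}-\sqrt{(c/s)\,\mathrm{Var}_p\phi}.$$

For comparison, let each particle be completed $J$ times independently by (1). Theorem 3(a) gives

$$n\,\mathrm{Var}(\bar\phi)\le\mathcal R_{t'}(N/L;\phi)+\mathrm{Var}_p\phi/J.$$

A feature whose spectrum under $I-Q_t$ lies well below $1/c$ therefore has effective sample size at most about $n$, however many copies are made.

**Choosing the noise strength in TFTF.** Let $\tilde p(y\mid x)$ be a positive likelihood, normalized in $y$, and let $\pi^y=p(\cdot\mid y)$. TFTF uses the look-ahead $\hat x_1(x)=x+(1-t)v_p(x,t)$. At its last resampling time $t$, its particles target

$$\nu^y(dx)\propto\tilde p(y\mid\hat x_1(x))\,p_t(dx).$$

Draw $Y\sim\tilde p(\cdot\mid\tilde X(1))$. Assume that $I(\tilde X(1);Y)<\infty$ and that the logarithm below is integrable. Define

$$
\delta_t=\mathbb E\log\frac{\tilde p(Y\mid\tilde X(1))}{\tilde p(Y\mid\hat x_1(\tilde X(t)))} .
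$$

This is the excess log-loss of the look-ahead. It can be estimated with one velocity evaluation per data point.

**Proposition 5 (Proof in Appendix D).** *Let $M$ be the unconditional flow with $\lambda=c\ge1$ on $[t,t']$ and $\lambda=1$ afterwards. There are numbers $\kappa_y\ge0$ with $\mathbb E\,\kappa_Y^2\le c\,\delta_t/2$ such that $\mathrm{TV}(\nu^yM,\pi^y)\le\kappa_y$ and, for every measurable $\phi:\mathbb R^d\to[0,1]$,*

$$
\int\mathrm{Var}_{M(x,\cdot)}(\phi)\,\nu^y(dx)\ \ge\ \mathcal V^{\,\pi^y}_{t'}(c\Delta/2;\phi)-\kappa_y .
$$

*Here $\mathcal V^{\,\pi^y}$ is (3) for the data law $\pi^y$.*

For an average error $\kappa$ with $2\kappa^2\ge\delta_t$, one may thus take $c=2\kappa^2/\delta_t$. Theorem 1 also applies to $\pi^y$. So, up to constants, the delay and $\kappa_y$, this unguided stage is as diverse as any $c$-stable sampler that is given the *exact conditional* velocity.

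## 4. Examples

### 4.1 Toy Example

Let $p=\mathcal N(0,a)$ and $\phi(x)=x/\sqrt a$. This law is not compactly supported, but (1) is linear and can be solved directly. With $\varrho^2=t^2a/(t^2a+(1-t)^2)$ and constant $\lambda$,

$$m_t(\phi)=1-\varrho^2,\qquad D_M(\phi)=1-\varrho^{2\lambda}.$$

The same values arise as limits for truncated Gaussians. As $a\to\infty$, the ratio $D_M/m_t$ tends to $\lambda$. The flows with $\lambda=c$ and $\lambda=1/c$ are both $c$-stable, so neither constant in the first statement of Theorem 1 can be improved.

### 4.2 More Noise Can Give Less Diversity

In the toy example, diversity has the form $1-e^{-\mathrm{const}\cdot\lambda}$. The opposite dependence also occurs.

**Proposition 6 (Proof in Appendix E).** *Let $t=1/2$ and $a>0$. There is a sequence of finitely supported data laws, and features of unit variance, such that for every $c>0$ the diversity of the flow with $\lambda\equiv c$ converges to*

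$$1-e^{-a/c}.$$

For large $a$, two copies are nearly uncorrelated in this feature under the reverse SDE, but nearly identical when $c\gg a$. Thus the monotone trend observed by Qu and Liu is not a general law. By (5), it does hold for $c\ge1$ up to constants and the delay.

The example also shows that the delay is necessary. For $c\ge1$ we have $\mathcal V_t(c;\phi)\ge m_t(\phi)/2$, which tends to $(1-e^{-a})/2$. Hence no universal constant makes the lower bound in (5) valid with $t'=t$.

## 5. Related Work

Karras et al. (2022) found empirically that noise corrects earlier errors while introducing new ones. Cao et al. (2023) analyze the effect of score error in the limits of zero and large noise. Xu et al. (2023) and Schaeffer et al. (2025) prove contraction bounds, under regularity assumptions and log-Sobolev inequalities respectively. Li and Chen (2024) locate the times at which the reverse SDE fixes a feature, for mixtures of strongly log-concave laws. Lakhani et al. (2026) measure empirically when injected noise affects the output. Local mixing within modes underlies the results of Lee and Santana-Gijzen (2024) and Koehler, Lee and Vuong (2024). These works study particular samplers. To our knowledge, none compares the stochastic flow with all samplers, or gives two-sided bounds for each feature of an arbitrary distribution.

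Several of our ingredients are known. Stability bounds such as (4) for stochastic flows appear in Chen et al. (2023) and Albergo et al. (2023). The fact that scores barely detect changes along slow modes is due to Wenliang and Kanagawa (2020) and Koehler, Heckett and Risteski (2023). Lemma 7 is a Cramér–Rao argument, of the kind used in the fluctuation–response inequality of Dechant and Sasa (2020). Formula (3) is a quadratic version of Peetre's $K$-functional. The convexity used in Lemma 8 is familiar from work on heat flows (Klartag and Putterman, 2023; Mikulincer and Shenfeld, 2023). Proposition 6 realizes the Zeno effect of Misra and Sudarshan (1977) inside a flow, by means of local asymptotic normality.

## 6. Conclusion

We have shown that the conflict between diversity and reliability in resampled flows is intrinsic. Injected Brownian noise achieves the best trade-off, up to dimension-free constants and a necessary delay. The results concern continuous time and a single branching time. They do not address discretization cost or the cumulative effect of repeated resampling.

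## A. The Stochastic Flow in Logarithmic Time

Let $\tilde W_\tau=\tilde X(t)/(1-t)=e^\tau\tilde X(1)+\tilde X(0)$, and let $\rho_\tau$ be its density. Define $b_\tau(w)=e^\tau\,\mathbb E[\tilde X(1)\mid\tilde W_\tau=w]$. Differentiating the Gaussian kernel gives

$$
\nabla\log\rho_\tau=b_\tau-w,\qquad
\nabla b_\tau=e^{2\tau}\,\mathrm{Cov}(\tilde X(1)\mid\tilde W_\tau=w)\succeq0,\qquad
\partial_\tau\rho_\tau=-\nabla\cdot(\rho_\tau b_\tau). \tag{6}
$$

By compact support, $b$ and all its spatial derivatives are bounded on bounded time intervals. In the variable $W=X/(1-t)$, the flow (1) becomes

$$
dW=(b_\tau+\lambda\nabla\log\rho_\tau)(W)\,d\tau+\sqrt{2\lambda}\,dB_\tau . \tag{7}
$$

For $Z=e^{-\tau}W$ this gives

$$dZ=e^{-\tau}\big[(1+\lambda)\nabla\log\rho_\tau(W)\,d\tau+\sqrt{2\lambda}\,dB_\tau\big]. \tag{8}$$

Since $\nabla\log\rho_\tau=-\mathbb E[\tilde X(0)\mid\tilde W_\tau]$ has $L^2$ norm at most $\sqrt d$, the process $Z$ converges almost surely and in $L^2$. Its limit $X(1)$ has law $p$.

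For two laws $p$ and $q$, we have $b^q-b^p=t(v_q-v_p)$ and $d\tau=dt/(t(1-t))$. Hence

$$\mathcal E_t(q,p)=\int_{\tau(t)}^\infty\mathbb E_{\rho^q_\tau}|b^q_\tau-b^p_\tau|^2\,d\tau .$$

By (6), the integrand equals $\frac{d}{d\tau}\mathrm{KL}(\rho^q_\tau\|\rho^p_\tau)$. This divergence tends to $\mathrm{KL}(q\|p)$, by data processing and lower semicontinuity. This proves (2).

The two drifts in (7) differ by $(1+\lambda)(b^q-b^p)$, which is bounded on bounded intervals. Start both processes from $q_t$. By Girsanov's theorem, their path divergence on such an interval is

$$\int\frac{(1+\lambda)^2}{4\lambda}\,\mathbb E_{\rho_\tau^q}|b^q_\tau-b^p_\tau|^2\,d\tau .$$

The prefactor is at most $\Lambda(c)$ when $1/c\le\lambda\le c$. Data processing and lower semicontinuity now give (4).

## B. Limits for Arbitrary Samplers

### B.1 A Response Inequality

**Lemma 7.** *Consider a $c$-stable sampler with $n$ independent inputs $x_1,\dots,x_n\sim p_t$ and output $X'$. Let $D(\phi)=\mathbb E\,\mathrm{Var}(\phi(X')\mid x_1,\dots,x_n)$. For all centered $F,\phi\in L^2(p)$,*

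$$
\Big(\langle F,\phi\rangle-\mathbb E\Big[\phi(X')\sum_{i}h_F(x_i)\Big]\Big)^2\le\Lambda(c)\,m_t(F)\,D(\phi).
$$

*Proof.* By continuity, we may assume that $F$ and $\phi$ are bounded. Let $A$ be the quantity being squared. For small $\eta>0$ put $q=(1+\eta F)p$, so that $q_t=(1+\eta h_F)p_t$. By (2),

$$\mathcal E_t(q,p)=\tfrac12\eta^2m_t(F)+O(\eta^3).$$

Fix $\theta\in\mathbb R$. Apply the inequality $\mathrm{KL}(\mu\|\nu)\ge\mu(g)-\log\nu(e^g)$ with $g=\eta\theta\phi$. Uniformly in $x=(x_1,\dots,x_n)$,

$$
\mathrm{KL}(M_q(x,\cdot)\|M_p(x,\cdot))\ge\eta\theta\,(M_q\phi-M_p\phi)(x)-\tfrac12\eta^2\theta^2\,\mathrm{Var}_{M_p(x,\cdot)}(\phi)+O(\eta^3).
$$

Integrate against $q_t^{\otimes n}=\big(1+\eta\sum_ih_F(x_i)+O(\eta^2)\big)p_t^{\otimes n}$. Since the sampler is exact for $q$, the integral of $M_q\phi$ is $\eta\langle F,\phi\rangle$. Since it is exact for $p$, the integral of $M_p\phi$ is $\eta\,\mathbb E[\phi(X')\sum_ih_F(x_i)]+O(\eta^2)$.

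Use (4), divide by $\eta^2$, and let $\eta\to0$. This gives

$$\Lambda(c)\,m_t(F)\ge2\theta A-\theta^2D(\phi)\qquad\text{for all }\theta\in\mathbb R.$$

Optimizing over $\theta$ proves the lemma. ∎

### B.2 Proof of Theorem 1 and Remark 1

Center $\phi$, and write $M=M_p$, $D=D_M(\phi)$ and $m=m_t(\phi)$. Then

$$
\|\phi\|^2-\langle h_\phi,M\phi\rangle\ge\|\phi\|^2-\tfrac12\|h_\phi\|^2-\tfrac12\|M\phi\|^2=\tfrac12(m+D).
$$

Lemma 7 with $n=1$ and $F=\phi$ gives $(m+D)^2\le(c+2+1/c)\,mD$. This is equivalent to $(D-cm)(D-m/c)\le0$, which is the first statement.

The map $\sqrt{D_M}$ is a seminorm bounded by the $L^2(p)$ norm. So for every $F$,

$$\sqrt{D_M(\phi)}\le\|\phi-F\|+\sqrt{c\,m_t(F)}.$$

Squaring and minimizing over $F$ gives the second statement. ∎

For Remark 1, let $k=\lfloor\Lambda(c)\rfloor\ge1$. Sample from the Bayes posterior $k$ times, renoising to time $t$ between draws. By the chain rule and (2), each draw contributes $\mathcal E_t(q,p)$ to the path divergence, so this sampler is $c$-stable. Its diversity is $\langle\phi,(I-Q_t^{2k-1})\phi\rangle$. Since $(1-\mu)^j\le1/(1+j\mu)$ on $[0,1]$, this is at least $\mathcal V_t(2k-1;\phi)$. Finally $c<4k+2\le6(2k-1)$, and concavity gives the claim.

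### B.3 Proof of Theorem 2

Let $s=\varepsilon^{-2}$ and let $F$ be the minimizer in (3). The expansion $F=\sum_{j\ge0}s^j(1+s)^{-j-1}Q_t^j\phi$ shows that we can take $0\le F\le1$. Also $s\,m_t(F)\le\mathcal V_t(s;\phi)\le1$.

Put $\bar F=F-\mathbb E_pF$, $h=h_{\bar F}$ and $q=(1+\bar F/2)p$. The function $x\log x$ has second derivative at most $2$ on $[\frac12,\frac32]$. Hence (2) gives $\mathcal E_t(q,p)\le m_t(F)/4\le\varepsilon^2$, and the hypothesis applies to both $p$ and $q$.

Draw $x\sim p_t$ and $X'\sim M(x,\cdot)$. The functions $\bar F$, $\bar F^2$ and $(\phi-F)^2$ have oscillation at most $1$. Accuracy for $p$ gives

$$
\mathbb E\bar F(X')\le\kappa,\qquad
\mathbb E\bar F(X')^2\le\|\bar F\|^2+\kappa,\qquad
\mathbb E(\phi-F)(X')^2\le\mathcal V_t(s;\phi)+\kappa .
$$

Accuracy for $q$ gives $\mathbb E[(1+h(x)/2)\bar F(X')]\ge\|\bar F\|^2/2-\kappa$. Therefore $\mathbb E[h(x)\bar F(X')]\ge\|\bar F\|^2-4\kappa$. Since $\|h\|\le\|\bar F\|$,

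$$\mathbb E\big(\bar F(X')-h(x)\big)^2\le9\kappa .$$

Now $D_M(\phi)$ is at most the mean squared error of predicting $\phi(X')$ by $\mathbb E_pF+h(x)$. Thus $\sqrt{D_M(\phi)}\le\sqrt{\mathcal V_t(s;\phi)+\kappa}+3\sqrt\kappa$. ∎

### B.4 Proof of Proposition 4

Center $\phi$, let $F$ be the minimizer in (3), and write $\mathcal R=\mathcal R_t(s;\phi)$. Then $F$ is centered and

$$\mathcal R=\langle F,\phi\rangle=\|F\|^2+s\,m_t(F).$$

Apply Lemma 7 to each output, use $D(\phi)\le\mathrm{Var}_p\phi$, and average over the outputs:

$$
\mathbb E\Big[\bar\phi\sum_ih_F(x_i)\Big]\ge\mathcal R-\sqrt{(c/s)\,\mathcal R\,\mathrm{Var}_p\phi}.
$$

By Cauchy–Schwarz, the left side is at most $\sqrt{n\,\mathcal R\,\mathrm{Var}(\bar\phi)}$. Divide by $\sqrt{\mathcal R}$; the case $\mathcal R=0$ is trivial. ∎

## C. Diversity of the Stochastic Flow

### C.1 The Energy of a Density Ratio

Write $\mathcal L_\tau=\nabla\cdot\nabla+\nabla\log\rho_\tau\cdot\nabla$, and

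$$\mathcal I_\tau(f,g)=\int\nabla f\cdot\nabla g\,\rho_\tau,\qquad \mathcal I_\tau(f)=\mathcal I_\tau(f,f).$$

Given $u\in C_b^\infty$ and a starting time $\tau_0$, let $\psi$ solve

$$
(\partial_\tau+b_\tau\cdot\nabla)\psi_\tau=\lambda\,\mathcal L_\tau\psi_\tau,\qquad\psi_{\tau_0}=u. \tag{9}
$$

This is a Kolmogorov equation with additive noise and a drift whose derivatives are bounded. Its probabilistic representation shows that $\psi_\tau\in C_b^\infty$, uniformly on bounded intervals, also when $\lambda$ vanishes. Since $\rho_\tau$ has Gaussian tails, the integrations by parts below are valid. In particular, (6) gives

$$\frac{d}{d\tau}\int f_\tau\rho_\tau=\int(\partial_\tau f_\tau+b_\tau\cdot\nabla f_\tau)\rho_\tau. \tag{10}$$

Let $k_\tau$ solve the backward equation $(\partial_\tau+b\cdot\nabla+\lambda\mathcal L)k=0$ of (7), with terminal data in $C_b^\infty$. By (10) and the symmetry of $\mathcal L_\tau$, the integral $\int\psi_\tau k_\tau\rho_\tau$ is constant. Hence

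$$\psi_\tau(W_\tau)=\mathbb E[u(W_{\tau_0})\mid W_\tau].$$

**Lemma 8.** *For every schedule, $\mathcal I_\tau(\psi_\tau)$ is nonincreasing. If $\tau_0=\tau(t)$, then*

$$\|\psi_{\tau'}\|^2+2N\,\mathcal I_{\tau'}(\psi_{\tau'})\le\|u\|^2. \tag{11}$$

*Proof.* Taking the gradient of (9) gives

$$(\partial_\tau+b\cdot\nabla)\nabla\psi=\lambda\nabla\mathcal L\psi-(\nabla b)\nabla\psi.$$

By (10) and $\nabla b\succeq0$,

$$
\frac{d}{d\tau}\mathcal I_\tau(\psi_\tau)=-2\lambda\int(\mathcal L\psi)^2\rho-2\int\nabla\psi^{\top}(\nabla b)\nabla\psi\,\rho\le0 .
$$

Similarly, $\frac{d}{d\tau}\|\psi_\tau\|^2=-2\lambda\,\mathcal I_\tau(\psi_\tau)$. Integrating this identity and using the monotonicity gives (11). ∎

The next lemma shows that a function of low energy at time $t'$ survives the rest of the flow.

**Lemma 9.** *Let $u\in C_b^\infty$ and $F(x)=\mathbb E\,u(e^{\tau'}x+\xi)$, where $\xi\sim\mathcal N(0,I)$. Write $\mathcal I=\mathcal I_{\tau'}(u)$, and take the norm of $u$ in $L^2(\rho_{\tau'})$. Then*

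$$
\|F\|\le\|u\|,\qquad m_{t'}(F)\le\mathcal I,\qquad
\mathbb E\big[u(W_{\tau'})F(X(1))\big]\ge\|u\|^2-L\,\mathcal I .
$$

*Proof.* The first bound is Jensen's inequality. For the second, predict $F(\tilde X(1))$ by $u(\tilde W_{\tau'})$. The error is $\mathbb E\,\mathrm{Var}(u(\tilde W_{\tau'})\mid\tilde X(1))$, which is at most $\mathcal I$ by the Gaussian Poincaré inequality.

For the third, start (9) from $u$ at time $\tau'$. Let $\psi$ be the solution for the given schedule, and $\chi$ the solution for $\lambda\equiv1$. By (6), $\partial_\tau\chi=\nabla\cdot\nabla\chi-w\cdot\nabla\chi$. With $r=\tau-\tau'$, Mehler's formula gives

$$\chi_\tau(w)=\mathbb E\,u\big(e^{-r}w+\sqrt{1-e^{-2r}}\,\xi\big).$$

When $w\sim\rho_\tau$, the argument of $u$ has law $\rho_{\tau'}$. Jensen's inequality therefore gives $\mathcal I_\tau(\chi_\tau)\le e^{-2r}\mathcal I$. Lemma 8 gives $\mathcal I_\tau(\psi_\tau)\le\mathcal I$. By (10) and Cauchy–Schwarz,

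$$
\frac{d}{d\tau}\int\psi_\tau\chi_\tau\rho_\tau=-(1+\lambda)\,\mathcal I_\tau(\psi_\tau,\chi_\tau)\ge-(1+\lambda)e^{-r}\,\mathcal I .
$$

The integral on the left equals $\mathbb E[u(W_{\tau'})\chi_\tau(W_\tau)]$ and starts at $\|u\|^2$. Since $e^{-\tau}W_\tau\to X(1)$, we have $\chi_\tau(W_\tau)\to F(X(1))$ boundedly. Integrating over $[\tau',\infty)$ completes the proof. ∎

### C.2 Proof of Theorem 3

Write $M=M_1M_2$, where $M_1$ runs from $t$ to $t'$ and $M_2$ runs from $t'$ to $1$. Both act as $L^2$ contractions. For $f\in C_b^\infty$, the function $u=M_1^*f$ is the solution of (9) at time $\tau'$ started from $f$. With $\mathcal I=\mathcal I_{\tau'}(u)$, inequality (11) reads

$$\|u\|^2+2N\mathcal I\le\|f\|^2. \tag{12}$$

Let $F$ be the function that Lemma 9 associates with $u$.

**Part (a).** Put $\Psi=M^*f=M_2^*u$. Then $\|\Psi\|\le\|u\|$, and Lemma 9 gives $\langle\Psi,F\rangle\ge\|u\|^2-L\mathcal I$. Predicting $\Psi(\tilde X(1))$ by $u(\tilde W_{\tau'})$ shows that

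$$m_{t'}(\Psi)\le\|\Psi\|^2+\|u\|^2-2\langle\Psi,F\rangle\le2L\,\mathcal I .$$

Together with (12), this gives

$$\|M^*f\|^2+(N/L)\,m_{t'}(M^*f)\le\|f\|^2 .$$

Set $G=I+(N/L)(I-Q_{t'})$. Since $C_b^\infty$ is dense, $G^{1/2}M^*$ is a contraction, and so is its adjoint $MG^{1/2}$. Hence $\|M\phi\|^2\le\langle\phi,G^{-1}\phi\rangle$, which by (3) is (a).

**Part (b).** Put $g=M_2\phi$ and $D_2=\|\phi\|^2-\|g\|^2=\mathbb E(\phi(X(1))-g(W_{\tau'}))^2$. We have $\langle g,u\rangle=\langle M\phi,f\rangle$. So (12) gives

$$
S:=D_2+\|g-u\|^2+2N\mathcal I\le\|\phi\|^2-2\langle M\phi,f\rangle+\|f\|^2=D_M(\phi)+\|f-M\phi\|^2 .
$$

By Lemma 9, $\mathbb E(u(W_{\tau'})-F(X(1)))^2\le2L\mathcal I$. The triangle inequality and Cauchy–Schwarz yield

$$
\|\phi-F\|^2\le\big(\sqrt{D_2}+\|g-u\|+\sqrt{2L\mathcal I}\big)^2\le(2+L/N)\,S .
$$

Lemma 9 also gives $s\,m_{t'}(F)\le s\,\mathcal I\le sS/(2N)$. Adding the two bounds,

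$$\mathcal V_{t'}(s;\phi)\le\Big(2+\frac{2L+s}{2N}\Big)S.$$

Letting $f\to M\phi$ in $L^2$ proves (b). ∎

## D. Proof of Proposition 5

Let $M^y$ be the flow with the same schedule for the data law $\pi^y$. Define $\kappa_y$ as the total variation distance between the joint laws $\pi^y_t\otimes M^y$ and $\nu^y\otimes M$. By Pinsker's inequality, the chain rule and (4),

$$2\kappa_y^2\le c\,\big[\mathrm{KL}(\pi^y_t\|\nu^y)+\mathcal E_t(\pi^y,p)\big].$$

Let $z(y)=\mathbb E\,\tilde p(y\mid\tilde X(1))$ and $\hat z(y)=\mathbb E\,\tilde p(y\mid\hat x_1(\tilde X(t)))$. Both are probability densities in $y$. When we substitute (2), the terms in $\log(d\pi^y_t/dp_t)$ cancel, and the bracket equals

$$
\mathbb E\Big[\log\frac{\tilde p(y\mid\tilde X(1))}{\tilde p(y\mid\hat x_1(\tilde X(t)))}\,\Big|\,Y=y\Big]+\log\frac{\hat z(y)}{z(y)} .
$$

Its average over $Y$ is $\delta_t-\mathrm{KL}(z\|\hat z)\le\delta_t$. Hence $\mathbb E\kappa_Y^2\le c\delta_t/2$.

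The output marginals of the two joint laws are $\pi^y$ and $\nu^yM$, which gives the total variation bound. Under either joint law, the diversity is the minimum of $\mathbb E(\phi(X')-u(x))^2$ over functions $u$ with values in $[0,1]$. The two diversities therefore differ by at most $\kappa_y$. Apply Theorem 3(a) to $\pi^y$, with $N=c\Delta$ and $L=2$. ∎

## E. Proof of Proposition 6

We first build a planar linear system with the required behavior, and then embed it in a flow. Write $\sigma=e^{-\tau}$, which decreases from $1$ to $0$ as $t$ runs from $1/2$ to $1$. All limits below are uniform for $c$ in compact subsets of $(0,\infty)$.

### E.1 A Planar System

Fix $\gamma>0$ and a large integer $n$, and let $\omega=\sqrt{a\gamma/(2n)}$. Put $e_j=(\cos j\omega,\sin j\omega)^\top$ and $P_j=e_je_j^\top$, and define

$$\Pi=e^{-c\gamma P_n}\cdots e^{-c\gamma P_1}.$$

Let $O$ be the rotation by $\omega$, and let $\Theta=\mathrm{diag}(e^{-c\gamma},1)$. Then $\Pi^\top e_n^\perp=(O\Theta)^n(0,1)^\top$.

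The matrix $O\Theta$ has trace $(1+e^{-c\gamma})\cos\omega$ and determinant $e^{-c\gamma}$. Its larger eigenvalue is therefore $1-\frac12\omega^2\coth(c\gamma/2)+O(\omega^4)$. As $\omega\to0$, the other eigenvalue tends to $e^{-c\gamma}$, and the eigenvectors tend to those of $\Theta$. Hence

$$
\lim_{\gamma\to0}\lim_{n\to\infty}|\Pi^\top e_n^\perp|^2=\lim_{\gamma\to0}\exp\Big(-\frac{a\gamma}{2}\coth\frac{c\gamma}{2}\Big)=e^{-a/c}. \tag{13}
$$

Next set $R_0=I$, $R_j=R_{j-1}e^{-\gamma P_j}$ and $g_j=\sqrt{1-e^{-2\gamma}}\,R_{j-1}e_j$. Then $R_{j-1}R_{j-1}^\top-R_jR_j^\top=g_jg_j^\top$. For positive integers $k_1,\dots,k_n$, define

$$\Gamma(\sigma)=R_nR_n^\top+\sum_j\sigma^{2k_j}g_jg_j^\top,\qquad\text{so that }\Gamma(1)=I.$$

Let $\Phi$ be the propagator from $\sigma=1$ to $\sigma=0$ of

$$\frac{dy}{d\sigma}=\frac{1+c}{2}\,\Gamma'\Gamma^{-1}y. \tag{14}$$

Let all the ratios $k_j/k_{j+1}$ tend to infinity. The coefficients $\sigma^{2k_j}$ then fall from $1$ to $0$ one after another. Parametrized by $\sum_j(1-\sigma^{2k_j})$, they converge uniformly to this staircase path, and their derivatives converge in $L^1$. By Grönwall's inequality, $\Phi$ converges to the product of the stage propagators.

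In stage $j$ we have $\Gamma=R_{j-1}(I-(1-x)P_j)R_{j-1}^\top$, with $x$ falling from $1$ to $e^{-2\gamma}$. Thus $d\Gamma\,\Gamma^{-1}=R_{j-1}P_jR_{j-1}^{-1}\,dx/x$, and the stage propagator is $R_je^{-c\gamma P_j}R_{j-1}^{-1}$. Therefore

$$R_n^{-1}\Phi\to\Pi. \tag{15}$$

### E.2 Lifting to Independent Noise Coordinates

The $2\times n$ matrix $A=[g_1,\dots,g_n]$ has rank two. Let the columns of $U$ be an orthonormal basis of $\ker A$, and let $A^+$ be the pseudoinverse of $A$. For $\beta>0$ set

$$
C=A^+R_nR_n^\top A^{+\top}+\beta\,UU^\top\succ0,\qquad S(\sigma)=C+\mathrm{diag}(\sigma^{2k_j}).
$$

Then $ASA^\top=\Gamma$.

The matrix $B=U^\top-U^\top SA^\top\Gamma^{-1}A$ is bounded in $\sigma$ and does not depend on $\beta$. It satisfies $BSA^\top=0$ and $BU=I$. It follows that

$$S^{-1}=A^\top\Gamma^{-1}A+B^\top(BSB^\top)^{-1}B,\qquad BSB^\top\succeq\beta I .$$

So for any centered random vector $H$ with covariance $S$, uniformly in $\sigma$,

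$$\big\|AS'S^{-1}H-\Gamma'\Gamma^{-1}AH\big\|_{L^2}=O(\beta^{-1/2}). \tag{16}$$

### E.3 The Data Distribution

Fix all the parameters above. Let $J\to\infty$ and $\eta=1/\log J$. Draw $\theta\sim\mathcal N(0,C)$ conditioned on $|\theta|_\infty\le\log J$. Given $\theta$, draw independent blocks $x^{ji}\in\{\pm\eta\}^{k_j}$, for $j\le n$ and $i\le J$, with probabilities

$$2^{-k_j}\Big(1+\theta_jJ^{-1/2}\eta^{-2k_j}\prod_lx^{ji}_l\Big).$$

These are positive for large $J$. Let $p$ be the law of the concatenation $X$ of all the blocks. It is finitely supported.

Define the harmonic polynomials $H_j(z)=J^{-1/2}\sum_i\prod_lz^{ji}_l$. Let $\tilde Z_\sigma=X+\sigma\xi$, with $\xi$ standard Gaussian. Expanding the products gives

$$H_j(\tilde Z_\sigma)=\theta_j+\sigma^{k_j}H_j(\xi)+r_j(\sigma), \tag{17}$$

where $r_j$ is a polynomial in $\sigma$. Given $\theta$, each coefficient of $r_j$ is centered with variance $O(\eta^2)$. The vector $H(\xi)$ has identity covariance and is independent of $\theta$. Hence $H(\tilde Z_\sigma)$ is centered, and its covariance tends to $S(\sigma)$. Its fourth moments are bounded, because the blocks are independent given $\theta$.

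We claim that for each $\sigma\in(0,1]$,

$$\mathbb E[\theta\mid\tilde Z_\sigma]-CS^{-1}H(\tilde Z_\sigma)\to0\quad\text{in }L^2. \tag{18}$$

Given $\tilde Z_\sigma=z$, the likelihood ratio of a parameter value $\vartheta$ to the value $0$ is exactly

$$\prod_{j,i}\big(1+\vartheta_jJ^{-1/2}T_{ji}\big),\qquad T_{ji}=\prod_l\eta^{-1}\tanh(\eta z^{ji}_l/\sigma^2).$$

Let $\zeta_{ji}=T_{ji}-\sigma^{-2k_j}\prod_lz^{ji}_l$. Its second moment given $\theta$ tends to zero, by dominated convergence. It is odd in each coordinate, so its mean given $\theta$ is $\theta_jJ^{-1/2}\,\mathbb E_{\theta=0}[\zeta_{ji}T_{ji}]=o(1)\,\theta_jJ^{-1/2}$. The $T_{ji}$ have bounded moments of every order. Therefore, in probability,

$$
J^{-1/2}\sum_iT_{ji}-\sigma^{-2k_j}H_j\to0,\qquad
J^{-1}\sum_iT_{ji}^2\to\sigma^{-2k_j},\qquad
J^{-1/2}\max_i|T_{ji}|\to0 .
$$

Uniformly for $\vartheta$ in compact sets, the log-likelihood thus differs by $o_P(1)$ from $\sum_j\sigma^{-2k_j}(\vartheta_jH_j-\vartheta_j^2/2)$. By $1+x\le e^x$, it is also bounded above by a linear function of $\vartheta$ with tight coefficients. The Gaussian prior therefore makes the posterior tails uniformly negligible. The Gaussian posterior mean formula gives (18) in probability, and the bounded fourth moments give it in $L^2$.

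### E.4 Passing to the Flow

Run (8) with $\lambda\equiv c$. Since $H_j$ is harmonic, the drift of $H_j(Z)$ with respect to $\sigma$ is

$$(1+c)\,\mathbb E\big[\partial_\sigma H_j(X+\sigma\xi)\mid\tilde Z_\sigma=Z\big].$$

By (17), this is bounded in $L^2$ uniformly in $\sigma$ and $J$. For fixed $\sigma>0$, equations (17) and (18) show that the drift of $H(Z)$ is

$$
(1+c)\,\mathrm{diag}(k_j/\sigma)\,(I-CS^{-1})H+o(1)=\frac{1+c}{2}\,S'S^{-1}H+o(1)
$$

in $L^2$. By dominated convergence and (16), the vector $V=AH(Z)$ solves (14) up to a martingale and a remainder. The $L^2$ norm of the remainder, integrated over $\sigma$, is $O(\beta^{-1/2})+o(1)$. Variation of constants gives

$$\big\|\mathbb E[V_{\sigma=0}\mid Z_{\sigma=1}]-\Phi V_{\sigma=1}\big\|_{L^2}=O(\beta^{-1/2})+o(1).$$

Take $\phi(x)=\langle e_n^\perp,R_n^{-1}AH(x)\rangle$. Since $\mathrm{Cov}(V_\sigma)\to\Gamma(\sigma)$, letting $J\to\infty$ and then $\beta\to\infty$ gives

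$$\mathrm{Var}_p\phi\to1,\qquad\|M\phi\|^2\to\big|(R_n^{-1}\Phi)^\top e_n^\perp\big|^2 .$$

Finally apply (15) and (13), normalize $\phi$, and pass to a diagonal sequence. Then $D_M(\phi)\to1-e^{-a/c}$ for every $c>0$. ∎
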